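# Dynamic Lagrange Multipliers for Non-concave Utilities in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-concave utility in the Black–Scholes model, Liu, Schied and Shen showed that the Lagrange multiplier is the wealth derivative of the value function, and that along the optimal wealth it is proportional to the pricing kernel. We prove both statements in incomplete markets with continuous prices and an arbitrary filtration. In particular, they hold for every non-decreasing, non-constant, upper semicontinuous utility of sublinear power growth whenever the Sharpe ratio is bounded and bounded away from zero. The optimal wealth exists and is unique, although the optimal pricing kernel can have atoms. For bounded Sharpe ratios that do not vanish too fast at the horizon, the statements hold for all such utilities if and only if no absolutely continuous martingale measure on a remaining time interval has a bounded density. In the Heston model with a positive risk premium, they hold for all admissible utilities if and only if the correlation between price and variance is non-positive.

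## 1. Introduction

We study the portfolio problem

$$\sup_X\ \mathbb E[U(X_T)],\qquad X_0=x_0,\tag{1.1}$$

where $X$ ranges over the non-negative self-financing wealth processes and the utility $U$ may have jumps, kinks and convex parts.

There are two classical ways to solve (1.1) for a smooth, strictly concave $U$. Dynamic programming, as in Merton (1971), works with the value function $u(t,x)$. The martingale method of Karatzas et al. (1987) and Cox and Huang (1989) works with a pricing kernel $\xi$ and a Lagrange multiplier $\mathcal Y(t,x)$ for the budget constraint. Kramkov and Schachermayer (1999) developed the duality for incomplete semimartingale markets. Dynamic versions for smooth utilities appear in Schachermayer (2003) and Mania and Tevzadze (2016).

Non-concave utilities arise from loss aversion, option compensation (Carpenter, 2000) and goal reaching (Browne, 1999). With a single pricing kernel they are treated through the concave envelope $U^{**}$; see Reichlin (2013). In the Black–Scholes model, Liu et al. (2026, Theorem 4.3) connect the two methods for such utilities. Writing $\lambda$ for the conjugate dual point of $u$ and $X^*$ for the optimal wealth, they prove

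$$\mathcal Y(t,x)=\lambda(t,x)=\partial_xu(t,x),\qquad \lambda(t,X^*_t)=\lambda(0,x_0)\,\xi_t.\tag{1.2}$$

Their proof relies on the smooth lognormal density of the kernel. So does the earlier regularity theorem of Bian et al. (2011) for non-smooth concave utilities and deterministic coefficients.

In an incomplete market the relevant kernel solves an optimization problem, and its law is unknown. For non-smooth concave utilities, Bouchard et al. (2004) and Westray and Zheng (2010) obtain duality in subdifferential form. The closest non-concave result we know is that of Bichuch and Sturm (2014). They treat utilities generated by convex incentives, whose envelopes are differentiable, and prove existence and uniqueness *assuming that the optimal kernel has no atoms*. They verify this in particular models, including stochastic volatility models with measurability restrictions on the Sharpe ratio. For goal reaching, Leung et al. (2013) use a similar no-atom condition or an independent source of randomness.

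We establish (1.2) without any information on the law of the optimal kernel.

1. Under conditions on the market near the horizon, we prove existence, uniqueness, strict concavity, differentiability and (1.2) (Theorems 4.2 and 4.3). The conditions cover every predictable market price of risk with $0<c\le\|\theta\|\le C$. No completeness, Markov property, independence or regularity of $\theta$ is required.
2. For bounded $\theta$ satisfying a divergence condition at $T$, we characterize the markets in which (1.2) holds for all utilities (Theorem 4.4).
3. We settle the same question in the Heston model, where the answer is determined by the sign of the correlation (Theorem 4.5).

The no-atom criterion cannot give these results. In Example 6.1, $\theta$ takes only the values $1$ and $2$, yet every optimal kernel has an atom at the critical slope of $U^{**}$.

Two arguments replace the smoothing by a density. First, if optimal wealth ended inside an affine piece of $U^{**}$, the shadow price would converge faster than its quadratic variation permits. Second, two shadow prices of the same optimal wealth can be compared by testing them against a portfolio with very small expected payoff. The latter argument plays the role that the strong maximum principle plays in Bian et al. (2011).

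Section 2 describes the model and Section 3 collects the convex duality. Section 4 states the results, Section 5 proves them, and Section 6 gives examples. The appendix contains the auxiliary proofs.

## 2. Model Setting and Problem Formulation

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and write $\mathbb E_\sigma=\mathbb E[\,\cdot\mid\mathcal F_\sigma]$. Martingales of this filtration may jump. The discounted price $S$ is a continuous $\mathbb R^d$-valued semimartingale that admits an equivalent local martingale measure $\mathbb Q$.

By the structure condition (Schweizer, 1995), $S=S_0+M+\int d\langle M\rangle\,\gamma$ for a continuous local martingale $M$ and a predictable $M$-integrable process $\gamma$. Put

$$N=\int\gamma^\top dM,\qquad K=\langle N\rangle,\qquad Z=\mathcal E(-N),\qquad Z_{s,r}=Z_r/Z_s.$$

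In an Itô model with market price of risk $\theta$, we have $dK_t=\|\theta_t\|^2dt$.

For $\mathcal F_t$-measurable $\zeta,\eta\ge0$, we use the following sets of processes on $[t,T]$.

- $\mathcal X_t(\zeta)$ consists of the non-negative processes $\zeta+\int_t^\cdot H^\top dS$. The union over $\zeta$ is $\mathcal X_t$.
- $\mathcal D_t(\eta)$ consists of the non-negative càdlàg processes $Y$ with $Y_t=\eta$ such that $XY$ is a supermartingale for all $X\in\mathcal X_t$. The union over $\eta$ is $\mathcal D_t$.

Martingale properties on $[t,T]$ are understood conditionally on $\mathcal F_t$, so initial values need not be integrable. The elements of $\mathcal D_t(1)$ are called *pricing kernels*; $Z_{t,\cdot}$ is one of them. Both $\mathcal X_t$ and $\mathcal D_t$ are stable under pasting along countable $\mathcal F_t$-measurable partitions. We may therefore apply any statement at time $t$ on an event in $\mathcal F_t$.

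**Assumption 1.** For some $p\in(0,1)$, and with $q=p/(1-p)$:

(i) $U:[0,\infty)\to[-\infty,\infty)$ is non-decreasing, non-constant, upper semicontinuous and finite on $(0,\infty)$, and $U(x)\le C(1+x^p)$.

(ii) Some $\bar Y\in\mathcal D_0(1)$ satisfies $\mathbb E[\bar Y_T^{-q}]<\infty$.

The satiation level is $\bar x=\inf\{x:U(x)=U(\infty)\}\in(0,\infty]$. For $t<T$ and $x>0$ we consider

$$\textbf{Problem }(P_{tx})\qquad u(t,x)=\operatorname*{ess\,sup}_{X\in\mathcal X_t(x)}\mathbb E_t[U(X_T)].$$

The terminal wealth problem of Liu et al. (2026) is the case of a constant $\theta\ne0$. To see this, measure wealth in units of the bond maturing at $T$ and subtract the left endpoint of the domain of $U$. Their polynomial bound on the inverse marginal utility implies our growth condition. We do not need $U$ to be unbounded or piecewise differentiable, and we impose no growth condition at zero.

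## 3. Preliminary Analysis and Methodological Foundations

Assumption 1 is in force in this section. Define

$$V(y)=\sup_{x\ge0}\{U(x)-xy\},\qquad U^{**}(x)=\inf_{y\ge0}\{V(y)+xy\},\qquad x,y\ge0.$$

Then $U^{**}$ is the smallest upper semicontinuous concave majorant of $U$, and its conjugate is again $V$. Let $\mathcal O$ be the open set of points in $(0,\bar x)$ near which $U^{**}$ is affine. The next two lemmas are standard in substance and are proved in the appendix.

**Lemma 3.1.** *The function $U^{**}$ is strictly increasing on $[0,\bar x)$, and $U^{**}=U$ outside $\mathcal O$. For each $y>0$ there is $C_y>0$ such that*

$$V(yz)\le V(y)+C_y(z^{-q}-1)^+,\qquad z>0.\tag{3.1}$$

Let $w(t,x)$ be the value of $(P_{tx})$ with $U^{**}$ in place of $U$.

**Lemma 3.2.** *For $t<T$, $w(t,\cdot)$ has a finite, concave, non-decreasing version. Its conjugate $w^*(t,y)=\sup_{x>0}\{w(t,x)-xy\}$ is finite for $y>0$. For all $\mathcal F_t$-measurable $\zeta>0$ and $\eta\ge0$,*

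$$w(t,\zeta)=\max_{X\in\mathcal X_t(\zeta)}\mathbb E_t[U^{**}(X_T)],\qquad w^*(t,\eta)=\min_{Y\in\mathcal D_t(\eta)}\mathbb E_t[V(Y_T)].\tag{3.2}$$

Here max and min denote attained essential extrema. Call $(X,Y)\in\mathcal X_t\times\mathcal D_t$ a *saddle pair at time $t$* if $X_t>0$ and

$$U^{**}(X_T)-X_TY_T=V(Y_T),\qquad \mathbb E_t[X_TY_T]=X_tY_t.\tag{3.3}$$

For such a pair $XY$ is a martingale. Its restriction to $[s,T]$ is therefore a saddle pair at time $s$ on $\{X_s>0\}$. We write $\partial w(t,x)$ for the superdifferential in $x$.

**Lemma 3.3.** *Let $\zeta>0$, $X\in\mathcal X_t(\zeta)$ and $Y\in\mathcal D_t(\eta)$. Then $(X,Y)$ is a saddle pair if and only if $X$ and $Y$ attain the extrema in (3.2) and $\eta\in\partial w(t,\zeta)$.*

*Proof.* By Lemma 3.2,

$$\mathbb E_t[U^{**}(X_T)]\le w(t,\zeta)\le w^*(t,\eta)+\zeta\eta\le\mathbb E_t[V(Y_T)]+\zeta\eta.$$

The difference of the outer terms is

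$$\mathbb E_t[V(Y_T)+X_TY_T-U^{**}(X_T)]+\big(\zeta\eta-\mathbb E_t[X_TY_T]\big).$$

Both summands are non-negative, and they vanish exactly when (3.3) holds. ∎

For a stopping time $\sigma\le T$, we measure the remaining investment opportunities by

$$\beta_\sigma=\mathbb E_\sigma\big[(Z_{\sigma,T}^{-q}-1)^+\big].$$

The next two assumptions involve $U$ only through the exponent $q$. They are verified in Theorems 4.4 and 4.5.

**Assumption 2.** There are $t_0<T$ and a continuous, non-increasing, adapted process $\psi>0$ on $[0,T)$ such that

$$\sup_\sigma\mathbb E[\beta_\sigma/\psi_\sigma]<\infty\qquad\text{and}\qquad\int_0^T\psi_r^{-2}\,dK_r=\infty\quad\text{a.s.}$$

The supremum is over stopping times with values in $[t_0,T)$.

The usual choice is $\psi_r=\sqrt{T-r}$. The integral then diverges whenever $\liminf_{r\uparrow T}\|\theta_r\|>0$.

**Assumption 3.** For every $\delta>0$ there are a time $s\in(T-\delta,T)$, an event $A\in\mathcal F_s$ with $\mathbb P(A)\ge1-\delta$, a stopping time $\tau\in[s,T]$, and $G\in\mathcal X_s(1)$ with $\mathbb E[\sup_rG_r]<\infty$, such that on $A$

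$$\mathbb E_s[G_\tau]\le\delta\qquad\text{and}\qquad\beta_\sigma\le\delta\ \text{ for every stopping time }\sigma\in[s,\tau].$$

In words, shortly before $T$ some portfolio loses almost everything on average while the remaining opportunities stay small.

## 4. Main Results

We first adapt the objects in (1.2) to incomplete markets.

**Definition 4.1.** An $\mathcal F_t$-measurable $\eta\ge0$ is a *Lagrange multiplier* for $(P_{tx})$ if there are $\xi\in\mathcal D_t(1)$ and $X\in\mathcal X_t(x)$ such that

$$U(X_T)-\eta\xi_TX_T=V(\eta\xi_T),\qquad\eta\big(\mathbb E_t[\xi_TX_T]-x\big)=0.$$

If it exists and is almost surely unique, it is denoted by $\mathcal Y(t,x)$. With $u(t,0)=u(t,0+)$, the *conjugate function*, *conjugate point* and *conjugate dual point* are

$$v(t,y)=\sup_{x\ge0}\{u(t,x)-xy\},\qquad i(t,y)=\operatorname*{arg\,max}_{x\ge0}\{u(t,x)-xy\},$$

$$\lambda(t,x)=\operatorname*{arg\,min}_{y\ge0}\{v(t,y)+xy\}.$$

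The first theorem solves the non-concave problem. It also provides the version of $u(t,\cdot)$ used in this definition.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $t<T$.*

*(i) We have $u(t,\cdot)=w(t,\cdot)$, and this function is almost surely strictly concave on $(0,\bar x)$. Problem $(P_{tx})$ has an optimal wealth process for every $x>0$. It is unique if $x\le\bar x$.*

*(ii) For $y>0$,*

$$v(t,y)=\min_{\xi\in\mathcal D_t(1)}\mathbb E_t[V(y\xi_T)].\tag{4.1}$$

*Almost surely, $v(t,\cdot)\in C^1(0,\infty)$ and $i(t,\cdot)=-\partial_yv(t,\cdot)$.*

Our main theorem extends (1.2).

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. Suppose also that Assumption 3 holds or that $U^{**}$ is differentiable on $(0,\infty)$.*

*(i) For every $t<T$, almost surely $u(t,\cdot)\in C^1(0,\infty)$. For every $x>0$, Problem $(P_{tx})$ has a unique Lagrange multiplier, and*

$$\mathcal Y(t,x)=\lambda(t,x)=\partial_xu(t,x).$$

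*(ii) Let $X^*$ be optimal for $x_0\in(0,\bar x)$. Let $\xi^*$ be any minimizer in (4.1) for $t=0$ and $y=\lambda(0,x_0)$. Then, for every $t<T$,*

$$\lambda(t,X_t^*)=\lambda(0,x_0)\,\xi_t^*\qquad\text{a.s. on }\{X_t^*>0\}.$$

*If $K_T-K_t$ is bounded below by a positive constant, then $X_t^*>0$ almost surely.*

In the Black–Scholes model, the solution constructed by Liu et al. (2026) is a saddle pair with kernel $Z$. Thus we may take $\xi^*=Z$, which recovers their theorem. When $U^{**}$ is differentiable, differentiability of the concavified value follows by a known argument; compare Bichuch and Sturm (2014, Theorem 2.1). Assumption 3 deals with kinks of $U^{**}$, which jumps of $U$ typically create.

For bounded Sharpe ratios, Assumption 3 is necessary as well as sufficient.

**Theorem 4.4.** *Suppose that $dK_t=\|\theta_t\|^2dt$, where $\theta$ is bounded and*

$$\int_0^T\frac{\|\theta_t\|^2}{T-t}\,dt=\infty\quad\text{a.s.}\tag{4.2}$$

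*Then Assumptions 1(ii) and 2 hold for every $p$, and the following are equivalent.*

*(a) The conclusions of Theorem 4.3 hold for every $U$ satisfying Assumption 1(i).*

*(b) For $U=\mathbf 1_{[1,\infty)}$ and every $t<T$, $u(t,\cdot)$ is almost surely differentiable at $1$.*

*(c) For every $t<T$, the only bounded martingale in $\mathcal D_t$ is zero.*

*(d) Assumption 3 holds for every $p$.*

*These statements hold if each $K_T-K_t$, $t<T$, is bounded below by a positive constant. In particular, they hold if $0<c\le\|\theta\|\le C$.*

Up to normalization, a non-zero martingale in $\mathcal D_t$ is the density process of an absolutely continuous local martingale measure for $S$ on $[t,T]$. Condition (c) says that none of these densities is bounded.

Finally, consider the Heston model

$$\frac{dS_t}{S_t}=\ell\nu_t\,dt+\sqrt{\nu_t}\,dW_t,\qquad d\nu_t=\kappa(\bar\nu-\nu_t)\,dt+\varsigma\sqrt{\nu_t}\,dB_t,\qquad d\langle W,B\rangle_t=\rho\,dt,$$

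where $\ell,\kappa,\bar\nu,\varsigma,\nu_0>0$ and $\rho\in[-1,1]$. Here $\theta=\ell\sqrt\nu$ is unbounded and may hit zero.

**Theorem 4.5.** *In the Heston model, Assumption 1(ii) holds for all small $p$, and Assumption 2 holds for all $p$.*

*(i) If $\rho\le0$, the conclusions of Theorem 4.3 hold for every $U$ satisfying Assumption 1.*

*(ii) If $\rho>0$, they fail for $U=\mathbf 1_{[1,\infty)}$. Indeed, for every $t<T$,*

$$\partial_x^-u(t,1)\ge\exp\Big\{-\frac{\ell(\nu_t+\kappa\bar\nu T)}{\rho\varsigma}\Big\}>0=\partial_x^+u(t,1).$$

Outside the settings of Theorems 4.4 and 4.5, our assumptions are only claimed to be sufficient. We make no claim about second derivatives of $u$.

## 5. Main Proofs

### 5.1. Technical Discussion

For $m\in\mathbb R$ and $s<T$, the process

$$G^{s,m}_r=\mathcal E\Big(m\int_s^\cdot\gamma^\top dS\Big)_r=e^{m(K_r-K_s)}\,\mathcal E\big(m(N-N_s)\big)_r,\qquad r\ge s,\tag{5.1}$$

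belongs to $\mathcal X_s(1)$. If we stop it so that $K-K_s$ stays bounded, the last factor is a square-integrable martingale and $\sup G^{s,m}$ is integrable.

**Lemma 5.1.** *Under Assumption 1, let $(X,Y)$ be a saddle pair at time $t$. Let $s\in[t,T)$, and let $\sigma\in[s,T]$ be a stopping time.*

*(a) For all $x,y>0$,*

$$U^{**}(x)\le V(y)+yX_\sigma+C_y\beta_\sigma+Y_\sigma(x-X_\sigma).\tag{5.2}$$

*(b) Let $A\in\mathcal F_s$ and $a>0$, and suppose that on $A$ we have $X\ge a$ throughout $[s,\sigma]$. Then the following hold on $A$. The process $(GY)^\sigma$ is a local martingale for every $G\in\mathcal X_s(1)$, and a martingale if $G$ is bounded. The continuous martingale part $Y^c$ satisfies*

$$d\langle Y^c\rangle\ge Y_-^2\,dK\qquad\text{on }[s,\sigma].\tag{5.3}$$

*Proof.* (a) By (3.3) and two applications of Fenchel's inequality,

$$U^{**}(x)\le U^{**}(X_T)+Y_T(x-X_T)\le V(yZ_{\sigma,T})+yZ_{\sigma,T}X_T+Y_T(x-X_T).$$

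Apply (3.1) and take $\mathbb E_\sigma$. Since $ZX$ and $Y$ are supermartingales and $XY$ is a martingale, (5.2) follows.

(b) We work on $A$. If $G$ is bounded, then $G\le cX$ on $[s,\sigma]$ for a constant $c$, so $(cX-G)^\sigma\in\mathcal X_s$. The supermartingales $(GY)^\sigma$ and $((cX-G)Y)^\sigma$ add up to a martingale. Hence both are martingales. A general $G$ is continuous and thus locally bounded.

Taking $G=1$ shows that $Y^\sigma$ is a martingale. Now take $G=G^{s,1}$, for which $dG=G(dN+dK)$. The finite variation part of $GY$ must vanish on $[s,\sigma]$, so $d\langle Y^c,N\rangle=-Y_-\,dK$ there. Consequently

$$0\le d\Big\langle Y^c+\int Y_-\,dN\Big\rangle=d\langle Y^c\rangle-Y_-^2\,dK.\qquad∎$$

**Lemma 5.2.** *Let $c_q=8q^2+2q+1$ and $\mu_\sigma=\mathbb E_\sigma[e^{c_q(K_T-K_\sigma)}]$. Then*

$$\beta_\sigma\le2q\,\mu_\sigma^{1/4}(\mu_\sigma-1)^{1/2}.$$

*Proof.* Put $\Delta=K_T-K_\sigma$. For $r>0$ we have

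$$Z_{\sigma,T}^{-r}=\mathcal E\big(2r(N-N_\sigma)\big)_T^{1/2}\,e^{(r^2+r/2)\Delta}.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E_\sigma[Z_{\sigma,T}^{-r}]\le\mathbb E_\sigma\big[e^{(2r^2+r)\Delta}\big]^{1/2}.\tag{5.4}$$

In particular, $\mathbb E_\sigma[Z_{\sigma,T}^{-2q}]\le\mu_\sigma^{1/2}$. Moreover,

$$\mathbb E_\sigma[(\log Z_{\sigma,T})^2]\le\mathbb E_\sigma[2\Delta+\Delta^2/2]\le2(\mu_\sigma-1).$$

Now use $(z^{-q}-1)^+\le qz^{-q}|\log z|$ and the Cauchy–Schwarz inequality again. ∎

### 5.2. Proof of Theorem 4.2

The main step is that optimal wealth never ends inside an affine piece of the envelope.

**Lemma 5.3.** *Under Assumptions 1 and 2, every saddle pair $(X,Y)$ at a time $t<T$ satisfies $\mathbb P(X_T\in\mathcal O)=0$.*

*Proof.* The set $\mathcal O$ is a countable union of intervals $J=(a+\varepsilon,b-\varepsilon)$, where $a,\varepsilon>0$ and $U^{**}$ is affine on $[a,b]$ with some slope $y>0$. Since $X$ is continuous, it suffices to fix $J$ and $s\in[t\vee t_0,T)$ and to show that

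$$E=\{X_r\in J\text{ for all }r\in[s,T]\}$$

is a null set. Put $A=\{X_s\in J\}$ and $\sigma=\inf\{r\ge s:X_r\notin J\}\wedge T$.

*Step 1: a bound on the shadow price.* Let $\sigma'\in[s,\sigma]$ be a stopping time. For $x\in\{a,b\}$ we have $U^{**}(x)=V(y)+xy$, so (5.2) reads

$$0\le C_y\beta_{\sigma'}+(Y_{\sigma'}-y)(x-X_{\sigma'}).$$

The two choices of $x$ give $|Y_{\sigma'}-y|\le C_y\beta_{\sigma'}/\varepsilon$ on $A$. Define

$$L_r=\mathbf 1_A\,\frac{Y_{r\wedge\sigma}-y}{\psi_{r\wedge\sigma}},\qquad s\le r<T.$$

By Assumption 2, there is a constant $c$ with $\mathbb E|L_{\sigma'}|\le c$ for all stopping times $\sigma'\in[s,T)$. Applying this to first passage times gives $\mathbb P(\sup_r|L_r|>k)\le c/k$. Hence $L$ has almost surely bounded paths.

*Step 2: a bound on its quadratic variation.* On $A$ and up to time $\sigma$,

$$dL=\psi^{-1}dY+L_-\,d(-\log\psi).$$

Here $Y$ is a martingale by Lemma 5.1(b), and $-\log\psi$ is non-decreasing. Apply Itô's formula to $f(L)$ with $f(z)=\sqrt{1+z^2}$. The $d(-\log\psi)$ term is non-negative because $zf'(z)\ge0$. The jump correction is non-negative because $f$ is convex.

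Choose stopping times $\sigma_n<T$ that increase to $T$ and reduce the local martingale term. By (5.3),

$$\frac12\,\mathbb E\Big[\mathbf 1_A\int_s^{\sigma\wedge\sigma_n}f''(L_{r-})\,Y_{r-}^2\,\psi_r^{-2}\,dK_r\Big]\le\mathbb E[f(L_{\sigma_n})]\le1+c.$$

By monotone convergence, the integral over $[s,\sigma)$ is almost surely finite on $A$.

*Step 3: conclusion.* Since $K_T<\infty$, Assumption 2 forces $\psi_r\to0$ as $r\uparrow T$. On $E$ we have $\sigma=T$. The boundedness of $L$ then gives $Y_r\to y>0$ and $\inf_rf''(L_r)>0$. By Assumption 2, the integral in Step 2 is infinite on $E$. Thus $\mathbb P(E)=0$. ∎

*Proof of Theorem 4.2.* Let $X$ attain $w(t,x)$. By Lemmas 3.2 and 3.3, it belongs to a saddle pair. Lemmas 5.3 and 3.1 give $U(X_T)=U^{**}(X_T)$. Hence $u(t,x)=w(t,x)$, and the two problems have the same optimizers.

Suppose $x\le\bar x<\infty$. Stopping an optimizer $X$ when it reaches $\bar x$ does not lower its utility on any path. So $X_T\ge\bar x$ on the event that $X$ reaches $\bar x$. Since $X$ is a $\mathbb Q$-supermartingale, it stays at $\bar x$ from then on. In particular, $X\le\bar x$.

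Now let $X^1,X^2$ be optimal for $0<x_1\le x_2\le\bar x$. Work on the event that $w(t,\cdot)$ is affine on $[x_1,x_2]$, which is all of $\Omega$ if $x_1=x_2$. There $X=(X^1+X^2)/2$ is optimal, and $U^{**}$ is almost surely affine between $X_T^1$ and $X_T^2$. Wherever these two values differ, $X_T\in\mathcal O$. Lemma 5.3 therefore gives $X_T^1=X_T^2$.

Complete $X$ to a saddle pair $(X,Y)$. The supermartingales $X^1Y$ and $X^2Y$ add up to a martingale, so both are martingales. They have the same terminal value, and hence $X_r^1=X_r^2$ on $\{Y_r>0\}$.

On $\{Y_r=0\}$ we have $Y_T=0$, so (3.3) gives $X_T=\bar x$. Then $\bar x\ge X_r^j\ge\mathbb E_r^{\mathbb Q}[X_T^j]=\bar x$ for $j=1,2$. Thus $X^1=X^2$ on the event considered.

Taking $x_1=x_2$ proves uniqueness. Taking rational $x_1<x_2$ shows that the event is null, which proves strict concavity.

Formula (4.1) now follows from (3.2). For $y>0$, the function $u(t,x)-xy$ tends to $-\infty$ as $x\to\infty$, because $v(t,y/2)<\infty$. Its maximizers lie in $[0,\bar x]$, so by strict concavity there is exactly one. The set of maximizers is $-\partial v(t,y)$, and (ii) follows. ∎

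### 5.3. Proofs of Theorems 4.3–4.5

We next show that an optimal wealth process has only one shadow price.

**Lemma 5.4.** *Let Assumption 1 hold. Suppose that Assumption 3 holds or that $U^{**}$ is differentiable on $(0,\infty)$. If $(X,Y^1)$ and $(X,Y^2)$ are saddle pairs at a time $t<T$, then $Y_t^1=Y_t^2$.*

*Proof.* If $U^{**}$ is differentiable, then $Y_T^j=(U^{**})'(X_T)$ on $\{X_T>0\}$. So $X_TY_T^1=X_TY_T^2$, and (3.3) gives the claim.

Now let Assumption 3 hold, and put $D=|Y^1-Y^2|$. Fix a point $a\in(0,\bar x)$ at which $U^{**}$ is differentiable. Let $y=(U^{**})'(a)>0$ and $\varepsilon\in(0,y/2)$.

*Step 1: bounds at and above the level $a$.* Since $V(y)+ya=U^{**}(a)$, inequality (5.2) becomes

$$Y_\sigma^j(X_\sigma-x)\le U^{**}(a)-U^{**}(x)+y(X_\sigma-a)+C_y\beta_\sigma.$$

Taking $x=a/2$ gives a constant $b$ such that

$$Y_\sigma^1\vee Y_\sigma^2\le b\qquad\text{on }\{X_\sigma\ge a,\ \beta_\sigma\le1\}.\tag{5.5}$$

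Next choose $h\in(0,a)$ so that both difference quotients of $U^{**}$ at $a$ with step $h$ lie within $\varepsilon/2$ of $y$. Put $\delta_0=1\wedge\varepsilon h/(2C_y)$. Taking $x=a\pm h$ gives $|Y_\sigma^j-y|\le\varepsilon$ on $\{X_\sigma=a,\ \beta_\sigma\le\delta_0\}$. Hence

$$D_\sigma\le2\varepsilon\le\frac{4\varepsilon}{y}\,Y_\sigma^1\qquad\text{on }\{X_\sigma=a,\ \beta_\sigma\le\delta_0\}.\tag{5.6}$$

The constants $b$ and $\delta_0$ do not depend on the stopping time $\sigma$.

*Step 2: testing against a losing portfolio.* For $\delta<\delta_0\wedge(T-t)$, take $s,A,\tau,G$ from Assumption 3. Let

$$\sigma=\tau\wedge\inf\{r\ge s:X_r\le a\},$$

and work on $A\cap\{X_s>a\}$. By Lemma 5.1(b), the processes $(GY^j)^\sigma$ are local martingales. By (5.5) they are dominated by $b\sup G$, so they are martingales.

Use (5.6) on $\{\sigma<\tau\}$, where $X_\sigma=a$, and use (5.5) on $\{\sigma=\tau\}$. This gives

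$$D_s\le\mathbb E_s[G_\sigma D_\sigma]\le\frac{4\varepsilon}{y}\,\mathbb E_s[G_\sigma Y_\sigma^1]+b\,\mathbb E_s[G_\tau]\le\frac{4\varepsilon}{y}\,Y_s^1+b\delta.\tag{5.7}$$

*Step 3: passing to the horizon.* The finite limits $Y_{T-}^j$ exist because $Y^j$ is a non-negative supermartingale. Apply (5.7) with $\delta=2^{-n}$. By the Borel–Cantelli lemma and the continuity of $X$,

$$D_{T-}\le\frac{4\varepsilon}{y}\,Y_{T-}^1\qquad\text{a.s. on }\{X_T>a\}.$$

Let $\varepsilon\downarrow0$, and then let $a\downarrow0$ along points of differentiability. We obtain $X_TY_{T-}^1=X_TY_{T-}^2$. Since $XY^j$ is a martingale on the closed interval $[t,T]$, we have $X_tY_t^j=\mathbb E_t[X_TY_{T-}^j]$. As $X_t>0$, the claim follows. ∎

*Proof of Theorem 4.3.* (i) Let $\zeta>0$ be $\mathcal F_t$-measurable, and let $X$ attain $w(t,\zeta)$. By Lemmas 3.2 and 3.3, there are saddle pairs $(X,Y^\pm)$ with $Y_t^\pm=\partial_x^\pm u(t,\zeta)$. Lemma 5.4 shows that $u(t,\cdot)$ is almost surely differentiable at $\zeta$.

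For each rational $y>0$, apply this with $\zeta=i(t,y)$ on $\{i(t,y)>0\}$ and $\zeta=1$ elsewhere. The superdifferential at a kink contains a positive rational $y$, and that kink equals $i(t,y)$. So almost surely there is no kink, and $u(t,\cdot)\in C^1(0,\infty)$.

By conjugacy, the minimizers of $v(t,y)+xy$ form the set $\partial u(t,x)$. Thus $\lambda=\partial_xu$.

Finally, $(\eta,\xi,X)$ satisfies Definition 4.1 if and only if $(X,\eta\xi)$ is a saddle pair. One direction follows from $U(x)\le U^{**}(x)\le V(y)+xy$, and the other from Lemmas 5.3 and 3.1. By Lemmas 3.2 and 3.3, the Lagrange multiplier exists, is unique, and equals $\partial_xu(t,x)$.

(ii) Put $Y=\lambda(0,x_0)\xi^*$. By Lemma 3.3, $(X^*,Y)$ is a saddle pair at time $0$. Its restriction is a saddle pair at time $t$ on $\{X_t^*>0\}$. On that event, $Y_t\in\partial u(t,X_t^*)=\{\lambda(t,X_t^*)\}$.

Suppose that $K_T-K_t\ge k>0$. On $\{X_t^*=0\}$ we have $X_T^*=0$, so $V(Y_T)=U(0)$. Since $U$ is non-constant, this forces $Y_T\ge y_0$ there, for a constant $y_0>0$. Let $G$ be $G^{t,m}$ stopped when $K-K_t$ reaches $k$. By (5.1),

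$$Y_t\ge\mathbb E_t[G_TY_T]\ge y_0e^{mk}\qquad\text{on }\{X_t^*=0\}.$$

Letting $m\to\infty$ shows that this event is null. ∎

*Proof of Theorem 4.4.* By (5.4), Assumption 1(ii) holds with $\bar Y=Z$. Lemma 5.2 gives $\beta_\sigma\le C\sqrt{T-\sigma}$. Together with (4.2), this verifies Assumption 2 with $\psi_r=\sqrt{T-r}$.

The implication (d)⇒(a) is Theorem 4.3, and (a)⇒(b) is immediate. For the rest of the proof let $U=\mathbf 1_{[1,\infty)}$. Then $U^{**}(x)=x\wedge1$, $V(y)=(1-y)^+$, and $u(t,x)=1$ for $x\ge1$.

(b)⇔(c). By (3.3), the constant wealth $1$ forms a saddle pair with $Y\in\mathcal D_t$ exactly when $Y$ is a martingale bounded by $1$. By Lemmas 3.2 and 3.3, the initial values of these martingales are exactly the $\mathcal F_t$-measurable selections of $\partial u(t,1)=[0,\partial_x^-u(t,1)]$. A non-negative martingale starting at zero vanishes, so the equivalence follows.

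(b)⇒(d). Given $\delta$, choose $s\in(T-\delta,T)$ with $C\sqrt{T-s}\le\delta$, and put $\tau=T$. Let $X^\varepsilon$ be optimal from wealth $1-\varepsilon$ at time $s$. By the proof of Theorem 4.2, it takes values in $[0,1]$. Hence $G^\varepsilon=(1-X^\varepsilon)/\varepsilon$ is a bounded element of $\mathcal X_s(1)$, and

$$\mathbb E_s[G_T^\varepsilon]=\frac{1-u(s,1-\varepsilon)}{\varepsilon}\longrightarrow\partial_x^-u(s,1)=0\quad\text{a.s.}$$

For small $\varepsilon$, the event $A=\{\mathbb E_s[G_T^\varepsilon]\le\delta\}$ has probability at least $1-\delta$.

For the last assertion, suppose $K_T-K_t\ge k>0$, and let $Y\in\mathcal D_t$ be a martingale bounded by $1$. Let $\tau$ be the first time at which $K-K_t=k$. Lemma 5.1(b) for the pair $(1,Y)$, dominated convergence and (5.1) give

$$Y_t=\mathbb E_t[G_\tau^{t,-m}Y_\tau]\le e^{-mk}\qquad\text{for all }m>0.$$

Thus $Y=0$, which is (c). ∎

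*Proof of Theorem 4.5.* *Step 1: Assumptions 1(ii) and 2.* Put $\varepsilon=2\kappa/\varsigma^2$. By Itô's formula, $\exp\{\varepsilon(\nu_r-\kappa\bar\nu r)\}$ is a positive local martingale. Hence

$$\sup_\sigma\mathbb E[e^{\varepsilon\nu_\sigma}]<\infty,\tag{5.8}$$

where $\sigma$ ranges over all stopping times bounded by $T$. By Jensen's inequality, $\mathbb E\exp(c\int_s^r\nu)<\infty$ whenever $c(r-s)\le\varepsilon$. Novikov's criterion on short intervals shows that $Z$ is a martingale, so $\mathbb Q$ exists. By (5.4), Assumption 1(ii) holds for small $p$.

Now let $p$ be arbitrary and put $c=c_q\ell^2$. Consider

$$\exp\Big\{c\int_0^r\nu_s\,ds+2c(T-r)(\nu_r+\kappa\bar\nu T)\Big\}.$$

Its drift, divided by its value, is at most $c\nu_r\big(2c\varsigma^2(T-r)^2-1\big)$. So it is a supermartingale on $[t_0,T]$ for $t_0$ close to $T$. For $\sigma\ge t_0$ we get $\mu_\sigma\le\exp\{2c(T-\sigma)(\nu_\sigma+\kappa\bar\nu T)\}$. If also $2c(T-t_0)\le\varepsilon$, Lemma 5.2 gives

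$$\beta_\sigma\le C\sqrt{T-\sigma}\,e^{\varepsilon\nu_\sigma},\qquad\sigma\ge t_0.\tag{5.9}$$

The variable $\nu_T$ has a scaled non-central chi-square law with positive degrees of freedom, so $\nu_T>0$ almost surely. By continuity, (4.2) holds. With (5.8) and (5.9), this proves Assumption 2.

*Step 2: the case $\rho\le0$.* We verify Assumption 3. Given $\delta$, choose $k>1$ with $\mathbb P(1/k<\nu_T<k)>1-\delta$, and $n>0$ with $e^{-n}\le\delta/2$. Put $k'=k+1+n\varsigma/\ell$. Choose $s>t_0\vee(T-\delta)$ so close to $T$ that $A=\{1/k<\nu_s<k\}$ satisfies $\mathbb P(A)\ge1-\delta$, and $C\sqrt{T-s}\,e^{\varepsilon k'}\le\delta$.

For $m>0$, let

$$\tau=T\wedge\inf\big\{r\ge s:\ m(K_r-K_s)=n\ \text{ or }\ \nu_r\notin(1/(2k),k')\big\},$$

and let $G$ be $G^{s,-m}$ stopped at $\tau$. Then $\sup G$ is integrable. By (5.9), $\beta_\sigma\le\delta$ on $A$ for every stopping time $\sigma\in[s,\tau]$.

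Let $\mathbb P^m$ have density $\mathcal E(-m(N-N_s))_\tau$, and put $\Gamma=\int_s^\tau\nu_r\,dr$. On $A$ we have $\Gamma\le n/(m\ell^2)$ and $\tau-s\le2k\Gamma$. By Girsanov's theorem,

$$\nu_\tau=\nu_s-\frac{\rho\varsigma}{\ell}\,m(K_\tau-K_s)+R,\qquad R=\kappa\bar\nu(\tau-s)-\kappa\Gamma+\varsigma\tilde M_\tau,$$

where $\tilde M$ is a continuous $\mathbb P^m$-martingale with $\tilde M_s=0$ and $\langle\tilde M\rangle_\tau=\Gamma$. Since $\rho\le0$, the middle term lies in $[0,n\varsigma/\ell]$.

For large $m$, we have $\tau<T$ and $\mathbb P^m(|R|\ge1/(2k)\mid\mathcal F_s)\le\delta/2$ on $A$. If $|R|<1/(2k)$, then $\nu_\tau\in(1/(2k),k')$, and so $m(K_\tau-K_s)=n$. By (5.1),

$$\mathbb E_s[G_\tau]=\mathbb E_s^{\mathbb P^m}\big[e^{-m(K_\tau-K_s)}\big]\le e^{-n}+\delta/2\le\delta\qquad\text{on }A.$$

Assumption 3 holds, and Theorem 4.3 applies.

*Step 3: the case $\rho>0$.* Let $\xi=\mathcal E\big(-(\ell/\rho)\int_t^\cdot\sqrt\nu\,dB\big)$. Integration by parts shows that $X\xi$ is a local martingale for all $X\in\mathcal X_t$. Hence $\xi\in\mathcal D_t(1)$. The variance equation gives

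$$\varsigma\int_t^r\sqrt\nu\,dB=\nu_r-\nu_t-\kappa\bar\nu(r-t)+\kappa\int_t^r\nu_s\,ds\ge-\nu_t-\kappa\bar\nu T.$$

Put $\eta=\exp\{-\ell(\nu_t+\kappa\bar\nu T)/(\rho\varsigma)\}$. Then $\eta\xi$ is a local martingale with values in $[0,1]$, hence a martingale. So $(1,\eta\xi)$ is a saddle pair for $U=\mathbf 1_{[1,\infty)}$, and $\eta\in\partial u(t,1)$ by Lemma 3.3. ∎

## 6. Examples and Economic Insight

The proof of Theorem 4.4 explains Assumption 3. An investor who is $\varepsilon$ short of a goal has shortfall process $\varepsilon G$, with $G\in\mathcal X_t(1)$. The shadow price falls continuously to zero at the goal exactly when the expected terminal shortfall can be made $o(\varepsilon)$. In the Heston model with $\rho>0$, falling prices drive the variance, and with it the Sharpe ratio, towards zero. The premium disappears in the states where the investor needs it, and the kink survives.

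In the following examples $T=1$ and $dS=S(\theta\,dt+dW)$. The standard normal distribution function is $\Phi$.

**Example 6.1 (the optimal kernel has an atom).** Let $h_n=1/n!$ and $t_n=1-h_n$. Let $\varepsilon_2,\varepsilon_3,\dots$ be independent and uniform on $\{1,2\}$, independent of $W$, with $\varepsilon_n$ revealed at $t_n$. Put $\theta=1$ on $[0,t_2]$ and $\theta=\varepsilon_n$ on $(t_n,t_{n+1}]$.

Take the option-incentive utility $U(x)=\sqrt{(2x-1)^+}$, for which $U^{**}(x)=x$ on $[0,1]$. By Theorem 4.4, Theorems 4.2 and 4.3 apply. We claim that, for every $x_0>0$, every dual optimizer $Y=\lambda(0,x_0)\xi^*$ satisfies

$$\mathbb P(Y_1=1)\ge\mathbb P(X_1^*=0)>0.$$

Thus the no-atom hypothesis of Bichuch and Sturm (2014, Theorem 2.2) fails at every initial wealth.

Suppose that $X_1^*>0$ almost surely. Then $X_1^*\ge1$ by Lemma 5.3, so $X^*\ge1$ and $Y_1\le1$. By Lemma 5.1(b), $Y$ is a non-zero bounded martingale. This contradicts Theorem 4.4(c) and proves the second inequality.

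For the first, note that $\mathbf 1_{[1,\infty)}(x)\le U(x)\le x^p/p$ for all $p\in[1/2,1)$. Put $k_n^-=\varepsilon_n^2(h_n-h_{n+1})$ and $k_n^+=\varepsilon_n^2h_n+4h_{n+1}$. For $x<1$,

$$\Phi\Big(\Phi^{-1}(x)+\sqrt{k_n^-}\Big)\le u(t_n,x)\le\frac{x^p}{p}\exp\Big\{\frac{p\,k_n^+}{2(1-p)}\Big\}.$$

The lower bound comes from buying a digital option that matures at $t_{n+1}$. The upper bound is Hölder's inequality with the kernel $Z_{t_n,\cdot}$.

On the left, use $\Phi(z+\delta)\ge\Phi(z)e^{-z\delta-\delta^2/2}$ and $-\Phi^{-1}(x)\sim\sqrt{2\log(1/x)}$. On the right, choose $1-p=\sqrt{k_n^+/(2\log(1/x))}$. With $b_n(x)=\sqrt{2h_n\log^+(1/x)}$, we obtain

$$\log\frac{u(t_n,x)}{x}=(1+o(1))\,\varepsilon_nb_n(x)+o(1)\qquad(n\to\infty,\ x\to0).$$

By concavity, $\lambda(t_n,x)$ lies between $(u(t_n,2x)-u(t_n,x))/x$ and $u(t_n,x)/x$. Hence $\log\lambda(t_n,x)=\varepsilon_nb_n(x)+o(1)$ as long as $b_n(x)$ stays bounded. By monotonicity in $x$, $\lambda(t_n,x)\to\infty$ if $b_n(x)\to\infty$.

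Write $b_n=b_n(X_{t_n}^*)$. We have $\lambda(t_n,X_{t_n}^*)=Y_{t_n}\to Y_{1-}<\infty$. Therefore $\varepsilon_nb_n\to\log Y_{1-}$ on $\{X_1^*=0\}$.

Where this limit is positive, $\varepsilon_n$ is, for all large $n$, the integer nearest to $\varepsilon_{n-1}b_{n-1}/b_n$. That ratio is $\mathcal F_{t_n-}$-measurable, while $\varepsilon_n$ is independent of $\mathcal F_{t_n-}$. Predicting all but finitely many fair coin tosses has probability zero. So $Y_{1-}=1$ on $\{X_1^*=0\}$.

This event belongs to $\mathcal F_{1-}$, and $Y_1\ge1$ on it by (3.3). Since $\mathbb E[Y_1\mid\mathcal F_{1-}]\le Y_{1-}$, we conclude that $Y_1=1$ there.

**Example 6.2 (Assumption 3 cannot be dropped, even for unbounded utilities).** Let $dZ=-(Z-\tfrac12)(2-Z)\,dW$ with $Z_0=1$, so that $Z$ stays in $(\tfrac12,2)$. The corresponding $\theta=(Z-\tfrac12)(2-Z)/Z$ is bounded, continuous and strictly positive. Hence Assumptions 1(ii) and 2 hold.

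The utility $U(x)=\min(\log x,5\log x)$ satisfies all the utility assumptions of Liu et al. (2026), and $\partial U(1)=[1,5]$. The pair $(1,yZ)$ is a saddle pair for every $y\in[2,\tfrac52]$. Thus the Lagrange multiplier at $(0,1)$ is not unique, and $u(0,\cdot)$ has a kink at $1$.

**Example 6.3 (Assumption 2 cannot be replaced by a lower bound on $\theta$).** Fix $\alpha>0$. Let $\tau$ be a random time, independent of $W$ and observed when it occurs, with

$$\mathbb P(\tau=\infty)=\tfrac12,\qquad\mathbb P(t<\tau<1)=\tfrac12(1-t)^\alpha,\quad0\le t<1.$$

Put $\theta=1$ up to time $\tau$ and $\theta=(1-\tau)^{-1/2}$ afterwards. Then $\theta\ge1$ and $K_1\le2$. Take $U=\mathbf 1_{[1,\infty)}$ and $x_0\in(0,1)$.

If $\alpha>1/2$, then $\sup\theta$ is integrable. Lemma 5.2, applied conditionally on $\tau$, gives $\beta_\sigma\le C\sqrt{1-\sigma}\,\mathbb E_\sigma[\sup\theta]$. So Assumption 2 holds, and there is a unique optimizer.

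If $\alpha<1/2$, *no optimizer exists*, as shown in the appendix. The chance of a late opportunity makes the investor postpone the final gamble indefinitely. In this family, Assumption 2 locates the critical exponent exactly.

## Appendix: Auxiliary Proofs

*Proof of Lemma 3.1.* For $\delta>0$, the growth bound gives $\lim_{y\to\infty}V(y)\le U(\delta)$. Upper semicontinuity then gives $U^{**}(0+)=U^{**}(0)=U(0)$.

Suppose that $U^{**}(x)>U(x)$, so that $x>0$. On a small interval around $x$, the chord of $U^{**}$ lies above $U$, because $U^{**}$ is continuous and $U$ is upper semicontinuous. Replacing $U^{**}$ by this chord yields another concave majorant. By minimality, $U^{**}$ is affine near $x$; compare Liu et al. (2026, Lemma 3.1).

Let $x^\circ=\inf\{x:U^{**}(x)=U(\infty)\}>0$. By concavity, $U^{**}$ is strictly increasing on $[0,x^\circ)$. If $x^\circ<\infty$, then $U^{**}$ is not affine near $x^\circ$, so $U(x^\circ)=U(\infty)$. Thus $x^\circ=\bar x$, and $U=U^{**}$ outside $\mathcal O$.

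Finally, (3.1) follows from monotonicity for $z\ge1$, from local Lipschitz continuity for $z\in[1/2,1]$, and from $V(y)\le C(1+y^{-q})$ for $z<1/2$. ∎

*Proof of Lemma 3.2.* We follow Kramkov and Schachermayer (1999), conditionally on $\mathcal F_t$. For $g\ge0$, put $\pi(g)=\operatorname{ess\,sup}_{\xi\in\mathcal D_t(1)}\mathbb E_t[\xi_Tg]$. We use three known facts.

- **(F1)** If $\pi(g)\le\zeta$ for a bounded $\mathcal F_t$-measurable $\zeta$, then $g\le X_T$ for some $X\in\mathcal X_t(\zeta)$. This is the superhedging theorem (Kramkov, 1996).
- **(F2)** Every sequence of non-negative random variables has forward convex combinations that converge almost surely in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1).
- **(F3)** If $\xi^n\in\mathcal D_t(1)$ and $\xi_T^n\to h$ almost surely, then $h\le\xi_T$ for some $\xi\in\mathcal D_t(1)$. One takes a Fatou limit of convex combinations (Föllmer and Kramkov, 1997, Lemma 5.2; Kramkov and Schachermayer, 1999, Lemma 4.1). Its initial value is at most $1$, and adding a multiple of $Z_{t,\cdot}$ makes it equal to $1$.

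Multiplying $\mathbb P$ by a positive $\mathcal F_t$-measurable density does not affect the statement. We may thus assume that $\bar\xi=\bar Y/\bar Y_t$ satisfies $\mathbb E[\bar\xi_T^{-q}]<\infty$. On $\{\eta=0\}$, both sides of the second formula in (3.2) equal $U(\infty)$. By pasting, we may therefore assume that $\zeta$ and $\eta$ are bounded and bounded away from zero. Fenchel's inequality gives

$$\mathbb E_t[U^{**}(X_T)]\le\mathbb E_t[V(Y_T)]+\zeta\eta,\qquad X\in\mathcal X_t(\zeta),\ Y\in\mathcal D_t(\eta).\tag{A.1}$$

Taking $Y=\eta\bar\xi$ proves the finiteness assertions and the integrability of $w^*(t,\eta)$.

*The primal problem.* For every $\varepsilon>0$,

$$U^{**}(X_T)^+\le V(\varepsilon\bar\xi_T)^++\varepsilon\bar\xi_TX_T.$$

So these positive parts are uniformly integrable over $X\in\mathcal X_t(\zeta)$. Apply (F2) to the terminal values of a maximizing sequence for $\mathbb E[U^{**}(X_T)]$. By Fatou's lemma, the limit $g$ satisfies $\pi(g)\le\zeta$. Concavity, uniform integrability and (F1) then yield a maximizer. By pasting, it also maximizes the conditional expectation.

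Almost surely, $w(t,\cdot)$ is concave and non-decreasing on the positive rationals. Extend it by continuity. The first formula in (3.2) holds for rational-valued $\zeta$ by pasting. It holds for general $\zeta$ by approximation from above and below.

*The dual problem.* Put

$$\mathcal B_n=\{g\in L^\infty:1/n\le g\le n\},\qquad V_n(y)=\max_{1/n\le x\le n}\{U^{**}(x)-xy\}.$$

The set $\mathcal B_n$ is convex and weak* compact. The functional $\mathbb E[U^{**}(g)-gY_T]$ is concave and weak* upper semicontinuous in $g$, and affine in $Y$. The minimax theorem (Fan, 1953) and pasting give

$$\inf_{Y\in\mathcal D_t(\eta)}\mathbb E[V_n(Y_T)]=\sup_{g\in\mathcal B_n}\mathbb E[U^{**}(g)-\eta\pi(g)]\le\mathbb E[w^*(t,\eta)].$$

The last inequality holds because $\mathbb E_t[U^{**}(g)]\le w(t,\pi(g))$ by (F1).

Choose $Y^n$ within $1/n$ of this infimum. By (F2) and (F3), forward convex combinations of $Y_T^n$ converge to some $h\le Y_T$, with $Y\in\mathcal D_t(\eta)$. Each $V_m$ is convex, $V_m\le V_n$ for $m\le n$, and $V_m(y)+y/m\ge U^{**}(1/m)$. Fatou's lemma therefore gives

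$$\mathbb E[V_m(h)]\le\mathbb E[w^*(t,\eta)]+\mathbb E[\eta]/m.$$

Since $V_m\uparrow V$ and $V$ is non-increasing, $\mathbb E[V(Y_T)]\le\mathbb E[w^*(t,\eta)]$. On the other hand, (A.1) gives $\mathbb E_t[V(Y'_T)]\ge w^*(t,\eta)$ for all $Y'\in\mathcal D_t(\eta)$. Hence equality holds for $Y$. ∎

*Proof of non-existence in Example 6.3.* Let $\alpha<1/2$. Stopping at the goal does no harm, so we consider wealth processes with values in $[0,1]$. Before $\tau$, such a process agrees with a $[0,1]$-valued process $\tilde X$ that is adapted to $W$ and satisfies $d\tilde X=H(dt+dW)$. Itô's formula for $\tilde X^2$ shows that $\mathbb E\int_0^1H^2\,dt<\infty$.

From wealth $x$ at time $\tau<1$, the best success probability is $f(x)=\Phi(\Phi^{-1}(x)+1)$ (Browne, 1999). Direct differentiation gives $f'(0+)=\infty$ and $f''\le-1/2$.

From wealth $x$ at any time before $1$, one can also succeed with probability at least $x$. As in Bichuch and Sturm (2014, Section 3.2), invest the amount $(1-t)^{-1/2}$ until wealth leaves $(0,1)$. The resulting wealth is a bounded submartingale that ends in $\{0,1\}$. Using this gamble arbitrarily late shows that

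$$u(0,x_0)=\sup_{\tilde X}J(\tilde X),\qquad J(\tilde X)=\mathbb E\big[f(\tilde X_\tau)\mathbf 1_{\{\tau<1\}}+\tilde X_1\mathbf 1_{\{\tau=\infty\}}\big].$$

An optimal strategy would thus give a maximizer of $J$ with $\tilde X_1\in\{0,1\}$. Suppose that there is one. From now on we work in the filtration of $W$.

*Step 1.* We have $\tilde X>0$ on $[0,1)$. Otherwise $(1-\varepsilon)\tilde X+\varepsilon x_0$ would be strictly better for small $\varepsilon$, because $f'(0+)=\infty$.

Under the risk-neutral measure, $\tilde X$ is a bounded martingale. Hence $\mathbb P(\tilde X_1=0)>0$, and $\mathbb P(0<\tilde X_s<1/2)>0$ for all $s$ close to $1$. From that event, the goal is reached with positive probability. So $\sigma=\inf\{r\ge s:\tilde X_r=1/2\}$ satisfies $\mathbb P(\sigma<1)>0$.

*Step 2.* Let $\sigma'$ be a stopping time. Work on the event that $h=1-\sigma'\in(0,1/4]$ and $x=\tilde X_{\sigma'}\in[1/4,3/4]$. Put $a(r)=\mathbb E_{\sigma'}[H_r^2]$. Since $\tilde X$ is at least as good as stopping at $\sigma'$,

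$$0\le\int_{\sigma'}^1\mathbb E_{\sigma'}[f(\tilde X_r)-f(x)]\,\alpha(1-r)^{\alpha-1}dr+\mathbb E_{\sigma'}[\tilde X_1-x].$$

We have $f(z)-f(x)\le f'(x)(z-x)-(z-x)^2/4$. For $r\ge\sigma'$ we also have

$$\big|\mathbb E_{\sigma'}[\tilde X_r-x]\big|\le\int_{\sigma'}^1\sqrt a,\qquad\mathbb E_{\sigma'}[(\tilde X_r-x)^2]\ge\Big(\frac12-h\Big)\int_{\sigma'}^ra\ge\frac14\int_{\sigma'}^ra.$$

Fubini's theorem gives $\int_{\sigma'}^1a(r)(1-r)^\alpha dr\le C\int_{\sigma'}^1\sqrt a$. By the Cauchy–Schwarz inequality, the left side is at most $Ch^{1-\alpha}$. Therefore

$$\mathbb E_{\sigma'}\int_{\sigma'}^{1-h/2}H_r^2\,dr\le Ch^{1-2\alpha},\tag{A.2}$$

where $C$ depends only on $\alpha$.

*Step 3.* On $\{\sigma<1\}$, let $\sigma^*$ be the first exit time of $\tilde X$ from $(1/4,3/4)$ after $\sigma$. It is less than $1$, since $\tilde X_1\in\{0,1\}$. Apply (A.2) at the times $\sigma_j=1-2^{-j}(1-\sigma)$ on the events $\{\sigma_j<\sigma^*\}$, and sum over $j\ge0$. This gives

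$$\frac1{16}=\mathbb E_\sigma\big[(\tilde X_{\sigma^*}-\tfrac12)^2\big]\le4\,\mathbb E_\sigma\int_\sigma^{\sigma^*}H_r^2\,dr\le C(1-s)^{1-2\alpha}.$$

For $s$ close to $1$ this is a contradiction. ∎
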